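# A SHARP TRADE-OFF BETWEEN NEURONS AND SUMMERS IN EXPONENTIALLY STABLE RECURRENT NEURAL NETWORKS FOR EQUALITY CONSTRAINED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent neural networks for constrained optimization are compared by their number of neurons, and neurons are usually saved by inverting a matrix. In this paper the price of such savings is determined. We consider strongly convex quadratic problems with $n$ variables and $m<n$ linear equality constraints, and locally Lipschitz networks that deliver the optimum at an exponentially stable equilibrium on some open set of problems. The cost of a network is its number of summers, each of which forms an adaptively weighted sum of entries of the Hessian and the constraint matrix. All other processing is free. If $n\ge 2m$, or if the multipliers must also be delivered, the minimum cost with $\nu\le n+m$ neurons is $p^2/2+O(n)$, where $p=\max\{(n+m-\nu)/2,\ n-\nu\}$. The matching networks converge globally whenever the leading principal minors of the constraint matrix are nonzero. We also prove that a $C^1$ network with a unique equilibrium and a problem-independent convergence rate on all such problems needs $n(n+1)/2$ summers, however many neurons it has. This bound is also sharp up to $O(n)$.

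## 1. INTRODUCTION

Beamforming, filter design and estimation lead to optimization problems that must be solved in real time, and analogue recurrent networks are one way of solving them. The basic problem of this kind is

$$\text{(P)}\qquad \min\{f(x):\ A^Tx-b=0\},\tag{1}$$

where $A$ is $n\times m$ and $1\le m<n$. We work under the hypotheses of [1].

**Assumption:** (a) $f$ is $C^2$ and strongly convex on $\mathbb R^n$. (b) $\operatorname{rank}A=m$.

The penalty circuits of [2]-[3] have $n$ neurons but are inexact at finite gain. Lagrange networks [4]-[6] are exact and invert nothing, but have $n+m$ neurons. Exact networks with fewer neurons have been obtained from projection matrices or from the inverse Hessian [7]-[9]. Barbarosou and Maratos [1] eliminate the multipliers from the Newton flow of the optimality conditions. Their network has $n$ neurons and converges from any nonfeasible point at a prescribed rate $\rho$, but it factorizes $A$ and inverts the reduced Hessian.

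This raises two questions. How much of this linear algebra is needed to save neurons? How much is needed to obtain a prescribed rate?

We measure the linear algebra by the number of *summers*, that is, of weighted sums of the matrix data that the network forms. A matrix-vector product takes at most $n$ summers. For $0\le\nu\le n+m$ put

$$p=\max\Big\{\frac{n+m-\nu}{2},\ n-\nu\Big\},\qquad \binom p2=\frac{p(p-1)}2 .\tag{2}$$

Consider locally Lipschitz networks that solve an open set of quadratic problems at exponentially stable equilibria. Suppose that $n\ge2m$, or that the multipliers are also output. We prove that the least number $s^*$ of summers in such a network with $\nu$ neurons satisfies

$$\max\Big\{n,\binom p2\Big\}\ \le\ s^*\ \le\ \binom p2+7n .\tag{3}$$

Within this class, therefore, a network with $O(n)$ summers has at least $n+m-O(\sqrt n)$ neurons. A network with $n$ neurons needs $m^2/8+O(n)$ summers, and $m^2/2+O(n)$ if its state is $x$ itself.

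For the second question we consider $C^1$ networks that have a unique equilibrium and a fixed rate on all quadratic problems for which the leading principal minors of $A$ are nonzero. We prove that they need $n(n+1)/2$ summers. Up to $O(n)$, this is the cost of solving the problem directly, with no neurons at all.

The closest earlier result is due to Rabin [10]: about $n^2/2$ adaptively chosen scalar products with the rows of a matrix are needed to solve a linear system. His model has no feedback variables and only row sums. The minimal lifting theorems [11]-[13] bound the state dimension of splitting methods, but only for schemes that evaluate each operator once and combine the results with fixed scalar coefficients. Query lower bounds [14]-[16] count accesses to the matrix over a whole computation, so they do not bound the size of a circuit that runs indefinitely. Our upper bound combines classical devices: variable elimination, the flow of [4], and the implicit elimination of Purcell [17] (see also [18]). The main novelty lies in the lower bounds.

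Section 2 defines the model and constructs the networks. Section 3 proves the lower bound in (3), and Section 4 treats the prescribed rate. Section 5 contains an example and Section 6 the conclusions.

## 2. DERIVATION OF THE PROPOSED NEURAL NETWORKS

Let $N=n+m$. A *quadratic problem* is (P) with $f(x)=\frac12x^THx-c^Tx$, where $H$ is symmetric positive definite and $\operatorname{rank}A=m$. Its optimality conditions are

$$Kv=r,\qquad K=\begin{bmatrix}H&A\\A^T&0\end{bmatrix},\quad v=\begin{bmatrix}x^*\\\lambda^*\end{bmatrix},\quad r=\begin{bmatrix}c\\b\end{bmatrix}.\tag{4}$$

Let $\mathcal K$ be the linear space of symmetric $N\times N$ matrices whose lower right $m\times m$ block is zero, and let $\mathcal K^*$ be its dual. We identify the problem with $\theta=(K,r)$.

**Definition:** A *network with $\nu$ neurons and $s$ summers* has state $z\in\mathbb R^\nu$ and equations

$$\ell_i=\phi_i(z,r,y_1,\dots,y_{i-1})\in\mathcal K^*,\qquad y_i=\ell_i(K),\qquad i=1,\dots,s,\tag{5.1}$$

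$$\dot z=\psi(z,r,y),\qquad \text{output}=\chi(z,r,y).\tag{5.2}$$

The maps $\phi_i,\psi,\chi$ are locally Lipschitz on open domains and do not depend on the problem. We write $F(z,\theta)$ for the resulting vector field and $X(z,\theta)$ for the output. The network *solves* $\theta$ if it has a locally exponentially stable equilibrium with output $x^*$, or $(x^*,\lambda^*)$ when the multipliers are required. We say that *$x$ is part of the state* if the $x$-output is $(z_1,\dots,z_n)$. For $\nu=0$ the state space is a point, which counts as such an equilibrium.

A summer may involve every entry of $H$ and $A$, with weights that depend on all earlier signals. Activation functions, multipliers, dividers and fixed weights are free, and there is no limit on depth. Reading one entry of $K$ takes one summer. Off-line preprocessing of $H$ or $A$, such as forming a projection matrix, counts as part of the network.

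The construction uses the following form of the method of [17].

**Lemma 1:** Let $B$ be an $a\times p$ block of $K$, $a\le p$, with nonzero leading principal minors. With $\sum_{i=1}^a(p-i+1)$ summers one obtains a unit upper triangular $P$ such that $BP=[\Delta\ \ 0]$, with $\Delta$ nonsingular and lower triangular. After that, a linear system with the leading $a\times a$ block of $B$, or with its transpose, can be solved with $a$ summers.

**Proof:** Start from $P=I$, with columns $P_l$. For $i=1,\dots,a$, measure $\beta_l=e_i^TBP_l$ for $l=i,\dots,p$, and subtract $(\beta_l/\beta_i)P_i$ from $P_l$ for each $l>i$. The pivot $\beta_i=\Delta_{ii}$ is a ratio of consecutive leading minors, so it is nonzero.

The two systems reduce to forward and back substitution with $\Delta$ and $\Delta^T$. Each unknown requires one partial row or column sum of $\Delta$. Such a sum has the form $\xi^TB\eta$ with $\xi,\eta$ already known, so it takes one summer. ∎

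**Proposition:** Let $0\le\nu\le N$ and let $p$ be given by (2). There is a network with $\nu$ neurons and at most $\binom p2+7n$ summers with the following property. For every quadratic problem in which $A$ has nonzero leading principal minors, the network has a unique equilibrium, which is exponentially stable, attracts every trajectory and has output $(x^*,\lambda^*)$.

If $\nu\ge n-m$, this holds for every $f$ satisfying the Assumption, with one evaluation of $\nabla f$ in place of $n$ summers. If $\nu\ge n$, there is also such a network with $x$ part of the state and at most $\binom{N-\nu}{2}+7n$ summers.

The condition on the minors is generic. Every $A$ of full rank meets it after the variables are reordered.

**Proof:** *First let $p\le m$ be an integer*, so that $\nu=N-2p$. Split $x=(x_1,x_2)$, $\lambda=(\lambda_1,\lambda_2)$ and $A=[A_{ij}]$ after the first $p$ indices. The state is $(x_2,\lambda_2)$. Apply Lemma 1 to $A_{11}$, and compute $x_1$, $g$, $\lambda_1$ in turn from

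$$A_{11}^Tx_1=b_1-A_{21}^Tx_2,\qquad g=\nabla f(x),\qquad A_{11}\lambda_1=-g_1-A_{12}\lambda_2 .$$

The output is $(x,\lambda)$ and the dynamics are

$$\dot x_2=-(g+A\lambda)_2,\qquad \dot\lambda_2=(A^Tx-b)_2 .\tag{6}$$

Thus one factorization removes $p$ primal and $p$ dual neurons. The number of summers is

$$\binom{p+1}2+2p+n+2p+(n-p)+(m-p)=\binom p2+3p+2n+m .\tag{7}$$

The point $x$ is an injective affine function of $x_2$, so $\tilde f(x_2)=f(x)$ is strongly convex. The Schur complement $\tilde A=A_{22}-A_{21}A_{11}^{-1}A_{12}$ has full column rank. For a constant vector $\tilde b$, system (6) reads

$$\dot x_2=-\nabla\tilde f(x_2)-\tilde A\lambda_2,\qquad\dot\lambda_2=\tilde A^Tx_2-\tilde b .$$

Its only equilibrium $(x_2^*,\lambda_2^*)$ corresponds to the optimality conditions of (P). Half the squared distance from this equilibrium has derivative

$$-(x_2-x_2^*)^T\big(\nabla\tilde f(x_2)-\nabla\tilde f(x_2^*)\big),$$

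which is negative unless $x_2=x_2^*$. A trajectory with $x_2\equiv x_2^*$ has $\tilde A(\lambda_2-\lambda_2^*)=0$, so LaSalle's theorem [19] gives global convergence. The same argument applies to the linearization, which proves exponential stability.

If $p<m$ is a half-integer, use $p+\frac12$ and add an idle neuron $\dot w=-w$. The bound $\binom p2+7n$ follows from (7) and $\binom{p+1/2}2\le\binom p2+\frac p2$.

To make $x$ part of the state, use (6) with $N-\nu$ in place of $p$ and add $N-\nu$ neurons $\dot w=x_1-w$. The $x$-output is then $(w,x_2)$.

*Now let $p>m$*, so that $\nu=n-p$, and put $q=p-m$. Split $x$ after the first $p$ indices and take $x_2$ as the state. Apply Lemma 1 to the first $p$ columns of $A^T$. The last $q$ columns of $P$, padded with zeros, form a basis $Z$ of $\{x:A^Tx=0,\ x_2=0\}$. Measure the $\binom{q+1}2$ distinct entries of $Z^THZ$. So far $\binom{p+1}2$ summers have been used.

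Next compute the following quantities.

- The feasible point $\bar x$ with last block $x_2$ and with entries $m+1,\dots,p$ equal to zero ($2m$ summers).
- $x=\bar x-Z(Z^THZ)^{-1}Z^T(H\bar x-c)$ ($q$ summers).
- $g=Hx-c$ ($n$ summers).
- $\lambda$, from the first $m$ rows of $g+A\lambda=0$ ($m$ summers).

Since $Z^T(g+A\lambda)=0$ and $P$ is unit triangular, the first $p$ entries of $g+A\lambda$ vanish. Set $\dot x_2=-(g+A\lambda)_2$, which takes $n-p$ summers. This is the gradient flow of the strongly convex quadratic $x_2\mapsto f(x(x_2))$, so it converges exponentially to the optimum. The total number of summers is

$$\binom p2+2n+2m+p.\tag{8}$$

∎

## 3. LOWER BOUND ON THE SIZE

**Theorem 1:** Let a network with $\nu\le n+m$ neurons and $s$ summers solve every problem in a nonempty open set of quadratic problems. Suppose that $n\ge2m$, or that the network also outputs the multipliers. Then:

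(a) $s\ge\max\{n,\binom p2\}$, with $p$ given by (2);

(b) if $x$ is part of the state, $s\ge\binom{n+m-\nu}2$.

The open set may be arbitrarily small and well conditioned. The idea of the proof is as follows. At equilibrium the summers must verify linear equations satisfied by $v$. The neurons can supply the answers to at most $\nu$ of these. Each remaining equation is formed at a stage when $v$ is still undetermined in several directions. Differentiating along those directions produces many further functionals that the summers must span.

We use the following observation repeatedly.

(I) If $E\in\mathcal K$ is annihilated by the functionals $\ell_1,\dots,\ell_s$ formed at $(z,K,r)$, then the network forms the same functionals and signals at $(z,K+E,r)$. In particular $F$ and $X$ are unchanged.

This follows from (5.1) by induction on $i$.

**Lemma 2:** There are a nonempty open set $\Theta$ of problems and a Lipschitz map $\theta\mapsto z(\theta)$ on $\Theta$ such that $z(\theta)$ is an equilibrium with the correct output. If $(K,r)$ and $(K+E,r)$ lie in $\Theta$, and $E$ is annihilated by the functionals formed at $(z(K,r),K,r)$, then the two problems have the same equilibrium $z$ and the same output.

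**Proof:** Let $z^*$ be an exponentially stable equilibrium for $\theta$. There is a time $\tau$ in which every trajectory starting near $z^*$ at least halves its distance from $z^*$. Gronwall's inequality gives $\|z(\tau)-z(0)\|\le\tau e^{L\tau}\|F(z(0),\theta)\|$, where $L$ is a local Lipschitz constant. Hence, for some integer $M$,

$$\|z-z^*\|\le M\|F(z,\theta)\|\quad\text{for all $z$ near $z^*$.}\tag{9}$$

Consider triples $(\mathcal B,\mathcal C,M)$, where $\mathcal B$ is a closed rational ball of states, $\mathcal C$ is a closed rational ball inside the given set of problems, and $F,X$ are defined on $\mathcal B\times\mathcal C$. For each triple take the set of $\theta\in\mathcal C$ that have an equilibrium $z^*\in\mathcal B$ with the correct output for which (9) holds on all of $\mathcal B$. These countably many sets are closed, and they cover the given open set. By Baire's theorem one of them contains a nonempty open set $\Theta$.

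For $\theta\in\Theta$, (9) shows that the equilibrium $z(\theta)$ in $\mathcal B$ is unique. It also gives

$$\|z(\theta')-z(\theta)\|\le M\|F(z(\theta'),\theta)-F(z(\theta'),\theta')\|\le \text{const}\cdot\|\theta-\theta'\| .$$

The last assertion follows from (I) and uniqueness. ∎

We now introduce notation. Let $D=\{0\}\times\mathbb R^m\subset\mathbb R^N$. For $h,d\in\mathbb R^N$ let $h\cdot d\in\mathcal K^*$ be the functional $E\mapsto h^TEd$. Regard vectors as linear forms in indeterminates $e_1,\dots,e_N$. Then $\mathcal K^*$ is the space of quadratic forms modulo the monomials $e_\alpha e_\beta$ with $\alpha,\beta>n$, and $h\cdot d$ is the ordinary product.

Call the index of the first nonzero coordinate of a vector its *lead*. If $h,d$ are nonzero and not both in $D$, the lexicographically leading monomial of $h\cdot d$ is $e_{\operatorname{lead}h}\,e_{\operatorname{lead}d}$. Elements with distinct leading monomials are linearly independent.

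Fix $r$ so that $(K,r)\in\Theta$ and $x^*\ne0$ for all $K$ in some nonempty open set. On this set the equilibrium $z$, its functionals $\ell_i$ and $v=K^{-1}r$ are locally Lipschitz functions of $K$. Define linear maps

$$\Gamma_i(K):\ \mathbb R^i\times\mathbb R^N\to\mathcal K^*,\qquad(\alpha,h)\mapsto h\cdot v-\sum_{l\le i}\alpha_l\ell_l .$$

The rank of a continuous matrix function is constant on the open set where it is largest. Shrinking the set finitely many times, we may therefore assume that every $\Gamma_i$ has constant rank. By Rademacher's theorem we can then fix a point $K$ at which $z$ is differentiable.

At this point let $z'(E)$ and $v'(E)=-K^{-1}Ev$ denote derivatives in the direction $E$, and put

$$W_i=\operatorname{span}\{\ell_1,\dots,\ell_i\},\qquad W=W_s,\qquad T=\{h\cdot v:h\in\mathbb R^N\},\qquad V=W+T,$$

$$G_i=\{h:\ h\cdot v\in W_i\},\qquad G=G_s .$$

Let $Y\subset\mathcal K^*$ be the span of the $\nu$ components of $z'$. Let $\mathcal E_i\subset\mathcal K$ be the annihilator of $W_i+Y$. Since $v\notin D$, the map $h\mapsto h\cdot v$ is injective. Hence $\dim T=N$ and $G_i\cong W_i\cap T$. We also have

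$$(h\cdot v)(E)=-h^TK\,v'(E).\tag{10}$$

**Lemma 3:** If $h\in G_i$ and $E\in\mathcal E_{i-1}$, then $h\cdot v'(E)\in V$.

**Proof:** Move along $K+\tau E$. The state changes by $o(\tau)$, because $E$ annihilates $Y$. Suppose that $y_1,\dots,y_{l-1}$ change by $o(\tau)$. Then so does $\ell_l$, because $\phi_l$ is Lipschitz. If $l<i$, then $\ell_l(E)=0$, so $y_l$ also changes by $o(\tau)$. By induction, $\ell_1,\dots,\ell_i$ all have zero derivative. Thus the derivative of $\Gamma_i$ is the map $(\alpha,h)\mapsto h\cdot v'(E)$.

The derivative of a matrix family $\Gamma(\tau)$ of constant rank maps the kernel of $\Gamma(0)$ into its range. Indeed, in bases where $\Gamma(0)=\operatorname{diag}(I,0)$, constancy of the rank gives $\Gamma_{22}=\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}=O(\tau^2)$.

Since $h\in G_i$, some pair $(\alpha,h)$ lies in the kernel of $\Gamma_i$. The range of $\Gamma_i$ is $W_i+T\subset V$. ∎

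Let $W^\perp\subset\mathcal K$ be the annihilator of $W$, and put $S=v'(W^\perp)$ and $k=\dim S$. By Lemma 2, $z$ and the output are locally constant along $W^\perp$. Hence $z'$ vanishes on $W^\perp$, and $S\subset D$. In particular $k\le m$, and $k=0$ if the multipliers are output. Under the hypothesis of the theorem,

$$k=0\quad\text{or}\quad n-k\ge m.\tag{11}$$

By (10), $G=\{h:h^TKd=0\text{ for all }d\in S\}$. Hence $\dim G=N-k$ and $G\supset D$. Since $\dim(W\cap T)=N-k$, we obtain

$$s\ge N-k\ge n,\qquad s\ge\dim V-k .\tag{12}$$

Moreover $W^\perp\subset\mathcal E_{s-1}$, so Lemma 3 gives

$$h\cdot d\in V\quad\text{for all }h\in G,\ d\in S.\tag{13}$$

**Lemma 4:** Let $J=N-\nu$ and suppose that $k\le J$. There are linearly independent vectors $h_1,\dots,h_{J-k}\in G$ and linearly independent vectors $d_1,\dots,d_J$, the last $k$ of which span $S$, such that for $t\le J-k$

$$h_t^TKd_t\ne0,\qquad h_t^TKd_u=0\ \ (u>t),\qquad h_t\cdot d_u\in V\ \ (u\ge t).\tag{14}$$

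If $x$ is part of the state, all $d_u$ lie in $D$.

**Proof:** As $i$ runs from $1$ to $s$, $\dim G_i$ increases by one at exactly $N-k$ indices, and at each of them $W_i\ne W_{i-1}$. Discard such an index if $W_i\subset W_{i-1}+Y$. At a discarded index $\dim(W_i\cap Y)$ increases, so at most $\nu$ indices are discarded. Choose $J-k$ of the others, $i_1<\dots<i_{J-k}$.

For $i=i_t$ pick $h_t\in G_i\setminus G_{i-1}$. Then $W_i$ is spanned by $W_{i-1}$ and $h_t\cdot v$, so $h_t\cdot v\notin W_{i-1}+Y$. Hence some $E_t\in\mathcal E_{i-1}$ has $(h_t\cdot v)(E_t)\ne0$. Put $d_t=v'(E_t)$, and let $d_{J-k+1},\dots,d_J$ be a basis of $S$.

The first relation in (14) follows from (10). For $u\le J-k$, the second follows from (10), since $h_t\cdot v\in W_{i_u-1}$ when $t<u$. The third follows from Lemma 3, since $h_t\in G_{i_u}$ when $t\le u$. For $u>J-k$ both relations follow from the description of $G$ and from (13). Linear independence follows from the triangular pattern in (14).

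If $x$ is part of the state, then $z'(E_t)=0$ forces $d_t\in D$. ∎

**Proof of Theorem 1:** The bound $s\ge n$ is in (12). For the other bound in (a) we may assume that $p>1$.

*Case 1: $k>p$.* Here $p<m\le n-k$ by (11). The space $G$ contains an $(n-k)$-dimensional subspace of $\mathbb R^n\times\{0\}$. Its products with $S$ span a space of dimension $(n-k)k$, which lies in $V$ by (13). By (12),

$$s\ge(n-k-1)k\ge(p-1)p\ge\binom p2 .$$

In the remaining cases $k\le p\le J$. We use Lemma 4 and prove that $\dim V\ge p(p+1)/2$. By (12) this gives $s\ge p(p+1)/2-k\ge\binom p2$.

*Case 2: $k\le p$ and $p\ge m$.* Now $J=p+m$, so $h_1,\dots,h_p$ are available. Work first in the polynomial ring, before any monomials are deleted. For $t=1,\dots,p$ in turn, adjoin the products $h_td_u$ with $u\ge t$.

All earlier products lie in the ideal generated by $h_1,\dots,h_{t-1}$. The quotient by this ideal is a polynomial ring in which $h_t\ne0$. Step $t$ therefore raises the dimension by at least $J-t+1-\dim I_t$, where

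$$I_t=\operatorname{span}\{d_t,\dots,d_J\}\cap\operatorname{span}\{h_1,\dots,h_{t-1}\}.$$

By (14), the quadratic form of $K$ vanishes on $I_t$. It is positive definite on $\mathbb R^n\times\{0\}$, so $\dim I_t\le\min\{m,t-1\}$. The products thus span a space of dimension at least

$$\sum_{t=1}^p\big[(p-t+1)+\max\{m-t+1,0\}\big]=\binom{p+1}2+\binom{m+1}2 .$$

Passing to $\mathcal K^*$ deletes $\binom{m+1}2$ monomials. Hence $\dim V\ge\binom{p+1}2$.

*Case 3: $k\le p<m$.* Now $J=2p$. Add to each $h_t$ a combination of earlier $h$'s, and to each $d_u$ a combination of later $d$'s, so that the leads within each family become distinct. This preserves (14), and the last $k$ of the $d_u$ still span $S$.

Let $a$ of the $h_t$ and $a'$ of the $d_u$ lie in $D$. By (14), the functionals $d\mapsto h_t^TKd$ are independent on the $J$-dimensional span of the $d_u$. The $a$ functionals with $h_t\in D$ vanish on the $a'$ vectors $d_u\in D$. Therefore

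$$a+a'\le J.\tag{15}$$

The nonzero vectors of $G$ have exactly $n-k$ different leads that are at most $n$. Of these, $J-k-a$ are already used, which leaves $n-J+a\ge0$. We can therefore append vectors $h_{J-k+1},\dots,h_{J-j}\in G\setminus D$ with new, distinct leads, where

$$j=\max\{0,\ k-(n-J+a)\}.$$

If $k=0$, then $j=0$. Otherwise $n-k\ge m>J/2$ by (11). In both cases $j\le\max\{0,J/2-a\}$.

By (13) and (14), $h_t\cdot d_u\in V$ whenever $t\le u\le J$ and $t\le J-j$. There are $\binom{J+1}2-\binom{j+1}2$ such pairs. By (15), the number of pairs with both vectors in $D$ is at most

$$a(J-a)=\frac{J^2}4-\Big(\frac J2-a\Big)^2\le\frac{J^2}4-j^2 .$$

Since $\binom{j+1}2\le j^2$, at least $J^2/4+J/2=p(p+1)$ pairs remain. A monomial $e_\alpha e_\beta$ is the leading monomial of at most two of the corresponding products, namely those with leads $(\alpha,\beta)$ and $(\beta,\alpha)$. Hence $\dim V\ge p(p+1)/2$, and (a) is proved.

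For (b), note that $J\le m$, and assume $J\ge1$. If $k>J$, the argument of Case 1 gives $s\ge(n-k-1)k\ge(J-1)J$.

If $k\le J$, repeat the construction of Case 3. Every $d_u$ lies in $D$, so $a'=J$ and $a=0$. By (11), $j=0$. All $\binom{J+1}2$ pairs now have one lead at most $n$ and one lead greater than $n$, so their leading monomials are distinct. Thus $s\ge\binom{J+1}2-k\ge\binom J2$. ∎

Theorem 1 and the Proposition together prove (3). They also show that the bound in (b) is sharp up to $7n$.

**Remark 1:** Stability was used only to obtain (9). The same estimate holds at a linearly convergent fixed point of an iteration $z^+=z+F(z,\theta)$, so Theorem 1 also bounds the memory of stationary iterative methods. It applies as well to networks for all quadratic programs with constraints $A^Tx\le b$, since these coincide with (P) on the open set where $\lambda^*>0$.

**Remark 2:** Suppose that $m<n<2m$ and only $x^*$ is output. Case 2 does not use (11), and Cases 1 and 3 need only $n-k\ge p$. Hence (a) still holds when $p\ge m$ or $p\le n-m$. In the range $n-m<p<m$, adding idle neurons gives $s\ge\binom{n-m}2$. We have not proved the full bound in that range.

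## 4. THE COST OF A PRESCRIBED RATE

For quadratic $f$ the network of [1] reduces to $\dot x=-\rho(x-x^*)$, whose rate is the same for every problem. The next theorem shows that additional neurons cannot make this property cheap. It holds for all $m<n$.

**Theorem 2:** Let the maps in (5) be $C^1$, let $\nu$ be arbitrary, and let $\rho>0$. Suppose that for every quadratic problem in which $A$ has nonzero leading principal minors, the network has exactly one equilibrium. Suppose also that this equilibrium has output $x^*$, and that all eigenvalues of $\partial F/\partial z$ there have real part at most $-\rho$. Then

$$s\ge\frac{n(n+1)}2 .$$

**Proof:** For a symmetric $n\times n$ matrix $\Sigma$, let $K(\Sigma)\in\mathcal K$ have $H=\Sigma$ and $A$ equal to the first $m$ columns of $\Sigma$. The map $\Sigma\mapsto K(\Sigma)$ is linear. If $\Sigma$ is positive definite, $K(\Sigma)$ defines a problem covered by the hypothesis. Fix any $r$, and let $z$ be the equilibrium for $(K(I),r)$.

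Suppose that $s<n(n+1)/2$. Then the functionals formed at this equilibrium annihilate $K(\Sigma)$ for some $\Sigma\ne0$. Multiply $\Sigma$ by a nonzero scalar so that its smallest eigenvalue is $-1$, with eigenvector $\xi$. Put $K_\tau=K(I+\tau\Sigma)$.

By (I), the point $(z,K_\tau,r)$ lies in the domain of the network and is an equilibrium for every $\tau\in[0,1]$. The partial derivatives $F_z,F_r,X_z,X_r$ are continuous on this closed segment, hence bounded on it. For $\tau<1$ the hypothesis gives $|\det F_z|\ge\rho^\nu$, so $F_z^{-1}$ is bounded on $[0,1)$. The implicit function theorem and the uniqueness of the equilibrium show that

$$\frac{\partial x^*}{\partial r}=X_r-X_zF_z^{-1}F_r$$

is bounded on $[0,1)$.

On the other hand, $K_\tau(\xi,0)=(1-\tau)K_0(\xi,0)$. By (4), $\partial x^*/\partial r$ therefore maps the fixed vector $K_0(\xi,0)$ to $\xi/(1-\tau)$, which is unbounded as $\tau\to1$. This is a contradiction. ∎

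The bound is sharp up to $O(n)$. The Proposition with $\nu=0$ computes $x^*$ with at most $\binom n2+7n$ summers. Appending $\dot z=\rho(x^*-z)$ reproduces the dynamics of [1] on these problems.

## 5. NUMERICAL EXAMPLE

**Example:** Let $n=2000$ and $m=1000$. The table compares the lower bounds of Theorems 1 and 2 with the summer counts (7) and (8). The entries are exact evaluations of these formulas.

| Network | Neurons | Summers necessary | Summers sufficient |
|---|---|---|---|
| Lagrange size | 3000 | 2,000 | 5,000 |
| Reduced | 2500 | 31,125 | 36,875 |
| $n$ neurons, free choice of state | 2000 | 124,750 | 131,250 |
| $n$ neurons, state $x$ | 2000 | 499,500 | 507,500 |
| $n-m$ neurons | 1000 | 499,500 | 507,500 |
| Direct solution | 0 | 1,999,000 | 2,007,000 |
| Prescribed rate | any | 2,001,000 | 2,007,000 |

The third and fourth rows show that the customary way of reaching $n$ neurons, which keeps $x$ and eliminates all the multipliers, costs about four times the minimum. The optimal design eliminates $m/2$ multipliers and $m/2$ primal variables with a single factorization.

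## 6. CONCLUSIONS

For locally Lipschitz, exponentially stable networks that solve an open set of equality constrained quadratic problems, the minimum number of summers has been determined up to $O(n)$ for every number of neurons up to $n+m$, provided that $n\ge2m$ or the multipliers are output. In this class the cost of removing neurons from the Lagrange network grows quadratically with the number removed. For $C^1$ networks with a unique equilibrium, a problem-independent rate costs as much as a direct solution, up to $O(n)$.

The bounds do not cover discontinuous networks, networks that do not settle to an equilibrium, or families of sparse matrices. The range described in Remark 2 also remains open.
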